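# The price of limited storage in cover partitioning methods for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of limiting the storage of a cover partitioning method is studied when boxes are subdivided to a depth of at most $h$. Two kinds of selection rule are shown to behave in opposite ways. The first gives each box a fixed score and always cuts the box of least score. For any $\delta>0$, a stochastic algorithm is described which stores a number of boxes polynomial in $h$ and, for every $N$, cuts the first $N$ boxes chosen by this rule within $(e+\delta)N$ cuts in expectation. The factor $e$ is shown to be optimal in the worst case over scores. The second rule is that of DIRECT, with at most one box of each size cut per iteration. Let $h$ be large and $M=\lfloor\sqrt h/18\rfloor$. For any stochastic method with $2\le S\le 2^M$ bits of storage, there is a smooth function of one variable on which DIRECT finds the global minimum in $O(Sh^2)$ evaluations, while with probability at least $4/5$ the method fails to approach it in $2^M$ evaluations.

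**Keywords:** branch and bound; dividing rectangles; limited storage; lower bounds; stochastic global optimization

## 1. Introduction

We consider the problem
$$\min_{x\in\Omega} f(x), \tag{1}$$
where $\Omega$ is a box in $R^n$. A cover partitioning method maintains a finite cover of $\Omega$ by smaller boxes, called tiles, and refines it by cutting those which look most promising. Such methods differ mainly in how these tiles are selected.

One approach gives each tile a fixed score and always cuts the tile of least score. We call this *best first* selection. Branch and bound with the best bound rule has this form. So does the optimistic method of Munos [15] for Lipschitz functions, where the score is the function value at the tile's centre minus a constant $K$ times the tile's size. The DIRECT algorithm of Jones *et al.* [7] avoids choosing $K$. In each iteration it cuts the tiles that are best for some $K$.

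Both approaches keep the whole cover, so storage grows in proportion to the work done. Price *et al.* [17] singled this out as a main drawback of DIRECT. They observed that a deterministic method gains nothing from restarts, and designed the stochastic method TILECUTTER so that restarting could bound its storage. In their experiments performance fell as restarts became more frequent. This raises a basic question. Can a method with little storage, using randomness in any way it likes, keep pace with one that stores everything?

For best first selection there is a long line of work. Iterative deepening [10] can take order $N^2$ cuts to reproduce $N$ best first cuts. Karp *et al.* [8] obtained $N\exp(O(\sqrt{\log N}))$, and Borst *et al.* [2] improved this to $O(N\log^3N)$ with $O(\log N)$ storage. Helmert *et al.* [6] lose a factor logarithmic in the range of the scores divided by their least gap. Pietracaprina *et al.* [16] lose a factor $O(h\log^2N)$ on trees of depth $h$, with constant storage. Each of these bounds has an unbounded overhead factor. For DIRECT we know of no storage lower bound. Such bounds exist for convex and feasibility problems [12,18], but they rely on the dimension being large.

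This paper answers the question for both rules, with the depth of subdivision limited to $h$. For best first selection with arbitrary fixed scores, storage $h^{O(1/\delta^2)}$ suffices for an expected overhead factor of $e+\delta$ (Theorem 3.4). This is more storage than the methods above use, but it does not grow with $N$. In the worst case over scores the factor $e$ cannot be improved, even with a number of bits which is a small multiple of $N$ (Theorem 4.2).

For DIRECT, with one tile of each size cut per iteration, the answer is negative in one dimension already (Theorem 4.6). At a suitable depth, a method whose storage is within a polylogarithmic factor of DIRECT's evaluation count can still be superpolynomially slower. Thus the storage of DIRECT cannot be removed by restarts, or by any other device, without losing its performance on some functions.

Several ideas are borrowed. The constant $e$ comes from randomized online bidding [3], and the use of rounds from Karp and Zhang [9]. Our random caps are related to the exponential shifts of [14]. The lower bounds use the time interval method of Borodin and Cook [1], pebbling bounds for stacked expanding graphs [11], and the encoding arguments of [4,5].

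## 2. The algorithm

A fixed rule cuts a tile into two or three *children*. The tile $\Omega$ has depth 0, and tiles of depth $h$ are never cut. This acts as a minimum tile size. For the unit cube, cutting longest edges down to length $\tau$ gives $h=O(n\log(1/\tau))$.

Each tile has a score. The scores are arbitrary, but are fixed before the algorithm starts. Cutting a tile reveals the scores of its children. Work is measured in cuts, and a repeated cut is counted again.

The accuracy is set by a large integer $p$. We put
$$\eta=2^{-3p},\qquad \alpha=p^{-2},\qquad R=h/\eta,\qquad D=R^{2p^2}/\eta. \tag{2}$$
The algorithm makes a series of runs. A run has a positive integer parameter $c$ and a budget $B=cD^6$. It consists of $R$ rounds of $Q=B/R$ cuts each, as follows.

ALGORITHM 1

(1) *Put $\Omega$ on a waiting list.*

(2) *Make the waiting tiles the roots of a new group, and empty the list. Choose the cap, sample and bids of this group.*

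(3) *Make $Q$ cuts, always advancing the current pass of a group of least level. When a root is shed, put its children of depth less than $h$ on the waiting list.*

(4) *If fewer than $R$ rounds have been done, go to step 2. Otherwise delete all groups and restart.*

The terms used here are defined in the next three subsections.

### 2.1 *Selection strategies*

Ties between scores are broken by a fixed ordering of the tiles. The *rank* of a tile of depth less than $h$ is its position in the order in which best first selection cuts the tiles. Ranks increase from parent to child. A *record* of a tile holds its position and the scores along its path from $\Omega$. The tiles *below* $T$ are $T$ and its descendants of depth less than $h$.

The algorithm never knows the value of a rank. It represents a rank by the record of the corresponding tile.

PROPOSITION 2.1

(1) *The ranks of two tiles can be compared using their records.*

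(2) *The tile of $j$th least rank below $T$ can be found, or shown not to exist, in $O(h^2j)$ expected cuts while storing $O(h)$ records.*

*Proof* For (1), suppose neither of $T,T'$ is an ancestor of the other, and let $T_0$ be their last common ancestor. Let $a$ and $a'$ be the largest scores on the paths from $T_0$ to $T$ and to $T'$, excluding $T_0$. Suppose $a<a'$. From the cutting of $T_0$ until the cutting of $T$, the cover contains a tile of the first path, whose score is at most $a$. The tile with score $a'$ is not cut in this period, so $T$ precedes $T'$.

For (2), let $\theta_d$ be the $j$th least rank among tiles below $T$ of depth at most $d$, or $\infty$ if there are fewer than $j$. A depth first search which cuts the tiles of depth at most $d$ and rank at most $\theta_d$ makes at most $j$ cuts. Since $\theta_{d+1}\le\theta_d$, it meets every tile below $T$ of depth at most $d+1$ and rank at most $\theta_{d+1}$. Hence $\theta_{d+1}$ can be found by quickselect on the tiles met. The search is repeated to draw each random pivot and to count the tiles preceding it. There are at most $3^h$ ranked tiles, so this takes $O(h)$ searches in expectation. Summing over $d$ gives the result. ■

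### 2.2 *Cutting a group of tiles*

A group starts with $q$ roots, which have disjoint sets of tiles below them. It draws an integer *cap* $s\in[c,cD]$ with
$$P(s\ge y)=\min\{1,(c/y)^\alpha\},\qquad y=1,\ldots,cD. \tag{3}$$
Let $m_T(\theta)$ be the number of tiles below $T$ of rank at most $\theta$. Summing over the initial roots of the group, put
$$C(\theta)=\sum_T\min\{m_T(\theta),s\}.$$

The group estimates $C$ from $D^4$ independent samples. For each sample a root $T$ and an integer $j\in[1,s]$ are chosen uniformly, and the tile of $j$th least rank below $T$ is found by Proposition 2.1. The sample is void if there is no such tile. The estimate $\hat C(\theta)$ is $qs/D^4$ times the number of non-void samples of rank at most $\theta$. Cuts used for sampling are additional to those in step 3.

The group also draws $U$ uniformly from $[0,1]$. Its *bids* are
$$x_j=\eta Q\,e^{j+U},\qquad j=0,1,\ldots$$
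For each bid $x$ in turn it makes a *pass*. The threshold $\theta$ of the pass is the least sampled rank with $\hat C(\theta)\ge x$, or $\infty$ if there is none. The pass scans each remaining root depth first, cutting the tiles below it of rank at most $\theta$. If a scan reaches $s$ cuts it stops, and the root is *shed*, which means that it leaves the group. A pass therefore makes at most $C(\theta)$ cuts.

The *level* of a group is the threshold of its last completed pass, or 0 initially. An empty group has level $\infty$. Passes may be suspended and resumed. If all levels are infinite, the rest of the round is idle, and we count the idle steps as cuts.

Each root, including a waiting one, carries a *mark*. The mark of $\Omega$ is initially 0. A scan which ends without shedding raises the root's mark to $\theta$ if it was lower. Children of a shed root inherit its mark. Every tile whose rank is at most the least mark has then been cut. We say the run *reaches* $N$ when all current roots have marks of at least $N$.

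### 2.3 *Restarting*

One number $V$ is drawn uniformly from $[0,1]$ at the start. Put $\Lambda=2^p$ and $B_j=\Lambda^{j+V}$ for $j=0,1,\ldots$. Run $j$ is the first of the following that applies.

- If $B_j\le D^6$, it is $\lceil B_j\rceil$ cuts of ordinary best first selection.
- If $B_j\ge3^h/\eta$, it cuts every tile depth first, and the algorithm stops.
- Otherwise it is Algorithm 1 with $c=\lceil B_j/D^6\rceil$, so that $B_j\le B\le2B_j$.

Only the best-known point and the progress reached are kept between runs.

Each shedding follows at least $c$ cuts, so a run of Algorithm 1 has at most $1+3B/c\le4D^6$ roots in total. It has $R$ groups, each with $D^4$ samples and one suspended scan. Thus $O(D^6)$ records are stored at any time.

## 3. Convergence results

Fix $N$, at most the number of ranked tiles, and write $m_T=m_T(N)$. The algorithm does not know $N$. We bound the cost of one group, then of one run, and finally of the restarts. All implied constants in this section are absolute.

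PROPOSITION 3.1 *Let $Y$ be the number of cuts a group makes in step 3 while its level is below $N$. Given its roots and its cap,*
$$E\,Y\le(1+2\eta)\,e\,C(N)+O(\eta Q).$$

*Proof* The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function of $\nu$ independent samples has uniform error above $t$ with probability at most $2\exp(-2\nu t^2)$. Here $\nu=D^4$ and $qs\le4QRD$. Since $\eta\ge1/R$ and $D\ge R^8$,
$$\sup_\theta|\hat C(\theta)-C(\theta)|\le\eta^2Q \tag{4}$$
fails with probability at most $2\exp(-D^2/(8R^6))\le R^{-2}$. Always $Y\le B$, so this event contributes at most $\eta Q$ to $E\,Y$.

Suppose (4) holds, and let the bid $x$ have threshold $\theta$. If $\theta$ is finite then $\hat C(\theta-1)<x$ and $C(\theta)\le C(\theta-1)+1$. If $\theta=\infty$ then $\hat C(\theta)<x$. In both cases the pass costs at most $x+2\eta^2Q\le(1+2\eta)x$.

Put $y=C(N)+\eta Q$. By (4), any bid above $y$ has a threshold of at least $N$. The first such bid is $ye^{U'}$, with $U'$ uniform on $[0,1]$ and independent of the sample. Its mean is $(e-1)y$. The sum of this bid and all earlier ones is at most $e/(e-1)$ times it, so the mean of the sum is at most $ey$. ■

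A tile may be counted in $C(N)$ by as many as $h$ groups, since shedding passes it from one group to another. The distribution (3) makes this repetition negligible.

PROPOSITION 3.2 *Summing over the groups of one run,*
$$E\sum C(N)\le(1+O(1/p))N+O(\eta B).$$

*Proof* Call a root $T$ *light* if $m_T\le\eta s$, where $s$ is the cap of its group. Roots which are never shed have disjoint sets of tiles below them. The caps of the shed roots sum to at most $B$, because each shedding follows $s$ cuts. Hence, over the whole run,
$$\sum_{T\text{ light}}m_T\le N+\eta B. \tag{5}$$

Now condition on the history before a group is formed. Its roots are then fixed, and $s$ has distribution (3). For an integer $m\ge1$,
$$E\min\{m,s\}\le\sum_{y=1}^m\min\{1,(c/y)^\alpha\}\le\frac{m}{1-\alpha}\min\{1,(c/m)^\alpha\}.$$
If $m\le\eta cD$, then $P(s\ge m/\eta)\ge\eta^\alpha\min\{1,(c/m)^\alpha\}$. It follows that
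$$E\min\{m,s\}\le\beta\,m\,P(m\le\eta s),\qquad \beta=\frac{\eta^{-\alpha}}{1-\alpha}=1+O(1/p).$$
If $m>\eta cD$, then $E\min\{m,s\}\le2m(\eta D)^{-\alpha}=2m/R^2$.

The numbers $m_T$ in one group sum to at most $N$. So the expectation of its $C(N)$ is at most $2N/R^2$ plus $\beta$ times the expected sum of $m_T$ over its light roots. Adding over the $R$ groups and using (5) gives the result. ■

PROPOSITION 3.3 *Let $X$ be the number of cuts, including those for sampling, which a run of Algorithm 1 makes until it reaches $N$ or ends. Then*
$$E\,X\le(e+O(1/p))N+O(\eta B).$$

*Proof* Call a round *late* if at some moment in it every group has level at least $N$. At that moment, every root with mark below $N$ is waiting. It is therefore the child of a root which had mark below $N$ and was shed in this round. By induction, after the $j$th late round every root with mark below $N$ has depth at least $j$. So the run reaches $N$ by the end of the $h$th late round, and late rounds contribute at most $hQ=\eta B$ to $X$.

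In any other round, every cut in step 3 is made by a group whose level is below $N$. Propositions 3.1 and 3.2 bound the expected total of these cuts by $(e+O(1/p))N+O(\eta B)$. Finally, sampling costs $O(R\,D^4h^2cD)=O(\eta B)$ in expectation. ■

THEOREM 3.4 *For each $\delta\in(0,1)$ there is a choice of $p$ for which the algorithm stores at most $C_\delta h^{O(1/\delta^2)}$ records, where $C_\delta$ depends only on $\delta$, and has the following property. For any fixed scores and every $N$, the expected number of cuts made until some run reaches $N$ is at most $(e+\delta)N$.*

*Proof* Condition on $V$, so that the runs are independent. There are $a=e+O(1/p)$ and a constant $A$ such that run $j$ costs at most $aN+A\eta B_j$ in expectation until it reaches $N$ or ends. This is Proposition 3.3 for Algorithm 1, and is clear for the other two kinds of run. The expected cost is also $O(B_j)$, and a run which fails to reach $N$ costs at least $B_j$.

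Let $j^*$ be the first index with $B_{j^*}\ge N$. Then $B_{j^*}=N\Lambda^{V'}$ with $V'$ uniform on $[0,1]$. The earlier runs cost $O(B_{j^*}/\Lambda)$, which has mean $O(N/p)$.

Since $\eta=\Lambda^{-3}$, run $j^*+i$ has expected cost at most $(a+A\Lambda^{i-2})N$. By Markov's inequality it fails with probability at most
$$\phi_i=a\Lambda^{-i-V'}+A\Lambda^{-3}.$$
Here $E\phi_0=O(1/p)$, $\phi_1=O(1/\Lambda)$, and $\phi_i=O(\Lambda^{-2})$ for $i\ge2$. Run $j^*$ contributes at most $(a+A\Lambda^{-2})N$. For large $p$ the later runs contribute at most
$$\sum_{i\ge1}\phi_0\cdots\phi_{i-1}\,(a+A\Lambda^{i-2})N=O(\phi_0N).$$
Averaging over $V$ gives a total of $(e+O(1/p))N$. Take $p$ of order $1/\delta$. The storage bound follows from (2) and Section 2.3. ■

COROLLARY 3.5 *Suppose the points at which $f$ is evaluated in a cut depend only on the tile being cut. If best first selection finds a value $f_0$ within $N$ cuts, then the algorithm finds a value at most $f_0$ within $(e+\delta)N$ cuts in expectation.*

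*Proof* A run which reaches $N$ has made all of those $N$ cuts. ■

## 4. Lower bounds and discussion

The lower bounds apply to arbitrary methods, in the following sense.

DEFINITION 4.1 *A method has storage $S$ if between steps it holds only a state in $\{0,1\}^S$. Its next query is determined by the state, the step number and a random seed. Its next state is determined by these and the answer to the query. The initial state does not depend on the problem.*

The seed, the clock and all computation within a step are free.

### 4.1 *Fixed scores*

Here a query is a cut of any tile, whether or not its parent has been cut.

THEOREM 4.2 *For each $\delta>0$ there are $C$ and $h_0$ with the following property. Let $h\ge h_0$ and $h\le S\le2^{h/2}$. For every method with storage $S$, there are integer scores in $[0,h+1]$ and an $N\le CS$ such that the method needs at least $(e-\delta)N$ cuts in expectation to cut all tiles of rank at most $N$.*

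*Proof* Choose $\epsilon>0$ small, then an integer $J$ large, then $\kappa>0$ small, and finally $h_0$ large. Put $g=\lfloor h/(2J)\rfloor$ and $L=gJ$. Let $W=2^u$ be the least power of two with $\kappa gW\ge3S$. Then $W\le6S/(\kappa g)\le S$, so $u+L\le h$.

The middle child of any trisection, and all its descendants, get score $h+1$. This leaves a binary tree. Its tiles of depth at most $u$ get score 0. Each of its tiles with depth in $[u,u+L)$ has an independent uniform *pointer* to one of its two children. The score of that child is its depth. All other tiles get score $h+1$.

Following pointers from the $W$ tiles of depth $u$ gives $W$ *rays* of $L$ tiles each. For $j\le J$, the first $N_j=W-1+gjW$ tiles in rank order are the tiles of the binary tree above depth $u$ and the first $gj$ tiles of each ray. Note that $N_J\le12JS/\kappa$.

Fix the seed. We claim that, with probability at least $1-\kappa$ over the pointers, every time interval starting by step $4^h+1$ satisfies
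$$t\ge\sum_i\ell_i-3\kappa gW. \tag{6}$$
Here $t$ is the length of the interval, and $\ell_i$ is the position along ray $i$ of the deepest tile of that ray cut in the interval, or 0 if there is none.

Only $t\le WL$ needs attention. Fix the starting step, the starting state, $t$, and a set of at most $W$ steps of the interval, which are to be the deepest cuts. The number of choices is at most $(4^h+1)2^S\,WL\,(eL)^W$. The $t$ cuts read at most $t$ pointers, and these determine the tiles cut at the chosen steps. For those tiles to lie on distinct rays and violate (6), more than $3\kappa gW-W$ unread pointers must take prescribed values. This has probability at most $2^{W-3\kappa gW}$. As $4^h2^S\le2^{\kappa gW}$, the union bound is at most $\kappa$ for large $h$. This proves the claim.

Let $\tau_j$ be the time by which the first $N_j$ tiles have been cut, with $\tau_0=0$. Choose weights $\omega_1,\ldots,\omega_J$ with $\sum_{j\ge k}\omega_j=1/k$, and put $\lambda=\sum_{k\le J}1/k$. We show that whenever the claim holds,
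$$\sum_j\omega_j\tau_j\ge gW\big((1-\epsilon)\,e\ln(\epsilon J)-3\kappa\lambda\big). \tag{7}$$
This is clear if $\tau_J>4^h$. Otherwise let $d_{ik}=\lfloor\ell_i/g\rfloor$ for the interval $(\tau_{k-1},\tau_k]$. By (6),
$$\sum_j\omega_j\tau_j=\sum_k\frac{\tau_k-\tau_{k-1}}k\ge g\sum_i\sum_k\frac{d_{ik}}k-3\kappa gW\lambda.$$

Fix a ray $i$. For every $k$ we have $\max_{l\le k}d_{il}\ge k$. Put $y_0=1$. While $y_{r-1}\le J$, let $k_r$ be the first index with $d_{ik_r}\ge y_{r-1}$, and put $y_r=d_{ik_r}+1$. The $k_r$ are distinct, $k_r\le y_{r-1}$, and the last $y_r$ is $J+1$. Using $z\ge e\ln z$,
$$\sum_k\frac{d_{ik}}k\ge\sum_r\frac{y_r-1}{y_{r-1}}\ge(1-\epsilon)\,e\sum_{r:\,y_r\ge1/\epsilon}\ln\frac{y_r}{y_{r-1}}\ge(1-\epsilon)\,e\ln(\epsilon J).$$
This proves (7).

On the other hand, $\sum_j\omega_jN_j\le W+gW\lambda$ and $\lambda\le1+\ln J$. Averaging over the seed and the pointers gives $E\sum_j\omega_j\tau_j\ge(e-\delta)\sum_j\omega_jN_j$. Hence some choice of the pointers and of $j$ has $E\tau_j\ge(e-\delta)N_j$. ■

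### 4.2 *The DIRECT algorithm*

Now $\Omega=[0,1]$, every cut is a trisection, and a query is an evaluation of $f$ at any point. A tile of depth $j$ has size $3^{-j}$, and its height is the value of $f$ at its centre. In each iteration DIRECT [7] selects the tiles of depth less than $h$ whose size $d$ and height $y$ satisfy, for some $K>0$,
$$y-Kd\le y'-Kd'\quad\text{for all tiles in the cover},\qquad y-Kd\le f_{\min}-\varepsilon|f_{\min}|. \tag{8}$$
Here $f_{\min}$ is the least value found so far, and $\varepsilon\in[0,1]$ is a parameter. The version tested in [17] instead selects the Pareto optimal tiles, meaning those for which every other tile is smaller or higher. We treat both rules. In each, ties are broken so that at most one tile of each size is cut per iteration.

We build a function on which DIRECT acts as a chain of priority queues, one for each size. These queues are made to pass long messages among many paths of the tree, and the messages determine where the minimizer lies.

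Let $h$ be large, $M=\lfloor\sqrt h/18\rfloor$ and $2\le S\le2^M$. Put $W=6S$ and $w=7M$. Let $I$ be the least power of two with $I\ge W+12MW(4w+2)$, and put
$$j_k=\log_2I+12k(3w+1),\qquad k=0,\ldots,M.$$
Then $I=O(Sh)$ and $j_M\le h$.

Call $\Omega$ *active*, and call the left and right thirds of an active tile of depth less than $j_M$ active. Each active tile will get an integer *key* in $[-4I,I+1]$. Let $\rho$ be the key mapped affinely and increasingly onto $[0,1]$. Define a step function $F$ by
$$F=100^{-j}(1+\rho)$$
on the middle third of each active tile of depth $j<j_M$, and on the whole of each active tile of depth $j=j_M$. Tiles are taken to be half open.

PROPOSITION 4.3 *Let either version of DIRECT be applied to $F$. In each iteration, and for each $j<j_M$ such that the cover contains an active tile of depth $j$, the tile cut at depth $j$ is an active one of least key.*

*Proof* An inactive tile of depth $j$ has height at least $100^{1-j}$. So an active tile of least key is a lowest tile of depth $j$, and its height $y$ is at most $2\cdot100^{-j}$. Take $K=10(3/100)^j$. Then $y-Kd\le-8\cdot100^{-j}$.

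A deeper tile has $y'-Kd'\ge-(10/3)100^{-j}$. A tile of depth $j-a$, with $a\ge1$, has $y'-Kd'\ge(100^a-10\cdot3^a)100^{-j}>0$. Since $f_{\min}>0$, (8) holds. The tile is also lower than every larger tile, and so it is Pareto optimal. ■

Some active tiles are assigned a *slot* in $\{1,\ldots,I\}$, depending only on their position. Several tiles of one depth may have the same slot. A tile with no slot has key $I+1$, and its children have no slot. We will arrange that, for each slot $i$, the tile of depth $j$ cut in iteration $i+j$ has slot $i$. This tile is called the *occupant* of the slot.

At each depth $j\le j_0$, the slots and keys number the $2^j$ active tiles from left to right. The parent of the tile in slot $i$ has slot $\lceil i/2\rceil\le i$, so the arrangement holds at these depths. Each later depth is obtained from the previous one by one of two steps.

A *contest step* is specified by disjoint pairs of slots $(i,i+1)$. The left child of every tile with a slot keeps that slot. Its key is $-4i$ if the slot is $i$, except that in the second slot of a pair $(i,i+1)$ its key is $-4i+2$. The right child of a tile in the first slot of the pair is called a *blocker*. It has slot $i+1$, and its key is either $-4i+1$, when it is *strong*, or $-4i+3$. Other right children have no slot.

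A *copy step* is specified by arrows $i\to i'$ with $i<i'$, at most one leaving each slot. The left child of a tile in slot $i$ keeps slot $i$, unless an arrow enters $i$. Its right child gets slot $i'$ if there is an arrow $i\to i'$ and the tile is not a blocker. Other children have no slot. The key of a child with a slot equals that slot.

PROPOSITION 4.4 *Suppose every slot at depth $j$ has an occupant, where $j_0\le j<j_M-1$.*

(1) *After a contest step, each slot is occupied by the left child of its previous occupant. The only exception is the second slot of a pair, which is occupied by the blocker generated from the first slot if that blocker is strong.*

(2) *In a copy step, suppose each slot entered by arrows is entered by exactly one arrow from a slot occupied by a non-blocker. Then each slot is assigned to exactly one child of an occupant, and this child occupies it.*

*Proof* By iteration $i+j+1$, the active tiles generated at depth $j+1$ are exactly the children of the occupants of slots $1,\ldots,i$. We apply Proposition 4.3 for $i=1,2,\ldots$ in turn.

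In (1), a tile left over from an earlier pair $(i_0,i_0+1)$ has key at least $-4i_0+2$. This exceeds the key of every child with a slot that is generated from a slot beyond $i_0+1$. Thus at an unpaired slot, or at the first slot of a pair, the new left child has the least key. At the second slot of a pair, the least key belongs to the new left child or the blocker, as stated.

In (2), the child with slot $i$ has a parent with slot at most $i$, so it has been generated in time. The children with smaller slots have been cut, and all the others have larger keys. ■

The last step of the construction will be a copy step. At depth $j_M$ we define the occupant of a slot to be the child described in (2). DIRECT evaluates its centre by iteration $I+j_M$.

**Passing one bit.** Let a tile called the *writer* occupy slot $a$, and a tile called the *reader* occupy slot $a+1$. The following three steps pass a bit from the writer to the reader.

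(1) Copy with arrows $a\to a+2$ and $a+1\to a+3$. The reader's left child now occupies slot $a+1$, and its right child occupies slot $a+3$.

(2) Contest with pairs $(a,a+1)$ and $(a+2,a+3)$. The first blocker is strong if the bit is 1, and the second is strong if the bit is 0. Both blockers descend from the writer.

(3) Copy with arrows $a+2\to a+4$, $a+1\to a+5$ and $a+3\to a+5$.

After step 2 exactly one of the slots $a+1$ and $a+3$ is occupied by a blocker, so Proposition 4.4 applies to step 3. Descendants of the writer and reader then occupy slots $a+4$ and $a+5$. The path of the reader's descendant went left in step 1 if the bit was 0, and right if it was 1. Repeating this passes a word of $w$ bits in $3w$ steps, within a *block* of $4w+2$ consecutive slots. The reader ends in the last slot of the block.

**The stages.** Choose permutations $\pi_1,\ldots,\pi_{12}$ of $\{1,\ldots,W\}$ such that
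$$\Big|\bigcup_r\pi_r(X)\Big|>3S\qquad\text{whenever }|X|=S. \tag{9}$$
Such permutations exist. Indeed, twelve random permutations map a given $X$ into a given set of size $3S$ with probability at most $2^{-12S}$, and there are fewer than $2^{12S}$ such pairs of sets.

Let $H$ assign an independent uniform word of $w$ bits to every active tile of depths $j_0,\ldots,j_{M-1}$. At each depth $j_k$ there are $W$ *home* slots, with occupants $A_{k,1},\ldots,A_{k,W}$. At depth $j_0$ the home slots are $1,\ldots,W$.

Stage $k$ leads from depth $j_k$ to depth $j_{k+1}$. It uses new blocks $(r,x)$, for $r\le12$ and $x\le W$, placed in order of $r$ and to the right of all slots used so far. For $r=1,\ldots,12$ the following is done for all $x$ at once.

- One copy step has an arrow from home slot $\pi_r(x)$ to the first slot of block $(r,x)$. If $r>1$, it also has an arrow from the last slot of block $(r-1,x)$ to the second slot of block $(r,x)$.
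- A word is then passed in block $(r,x)$. Each blocker, whether or not it becomes an occupant, takes its bit from $H(Y)$, where $Y$ is its ancestor of depth $j_k$.

The last slots of the blocks $(12,x)$ are the next home slots. The old home slots are undisturbed during the stage, so the word passed in block $(r,x)$ is $H(A_{k,\pi_r(x)})$.

Say that an evaluation *opens* the deepest active tile of depths $j_0,\ldots,j_M$ containing its point, if there is one. The construction has three properties.

(a) The value of $F$ at a point depends on $H$ only through the word of the tile opened.

(b) The tiles $A_{k,x}$ are determined by the values of $H$ at depths less than $j_k$.

(c) Any point of $A_{k+1,x}$ spells out the twelve words $H(A_{k,\pi_r(x)})$, through the left and right turns of its path at fixed depths.

Say that $A_{k,y}$ is *predicted* in a time interval if some $A_{k+1,x}$ with $y=\pi_r(x)$ for some $r$ is opened in the interval, and $A_{k,y}$ has not been opened earlier in the interval.

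PROPOSITION 4.5 *Fix the seed of a method with storage $S$ applied to $F$. With probability at least $1-2^{-MS}$ over $H$, fewer than $S$ tiles are predicted in each interval of its first $2^M$ steps.*

*Proof* Suppose $S$ tiles are predicted in some interval. We encode $H$ as follows. A hint gives the starting step and state of the interval. For each of the $S$ tiles it also gives $(k,y)$, the step at which the tile is predicted, the index $r$, and the first step of the interval at which the tile is opened, if any. For large $M$ there are at most $2^{M+S}2^{4MS}\le2^{6MS}$ hints. The hint is followed by a list of the words of all other tiles, in the order in which the following decoder needs them.

The decoder replays the interval up to the last step named in the hint, which is possible by (a). When a tile with a word is first opened, the decoder takes that word from the list. The exception is a step at which the hint says that a predicted tile is first opened. By (c), that word was spelled out by an earlier query, and it is taken from there.

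After the replay all $S$ predicted words are known. The decoder then completes $H$ in order of depth. At depth $j_k$ it finds the tiles $A_{k,y}$ by (b), gives the predicted ones their words, and reads any other missing words from the list.

The encoding is therefore injective, and the list omits $wS=7MS$ bits of $H$. So the proportion of such $H$ is at most $2^{6MS-7MS}$. ■

THEOREM 4.6 *Let $h$ be sufficiently large, $M=\lfloor\sqrt h/18\rfloor$ and $2\le S\le2^M$. For every method with storage $S$ there is an infinitely differentiable function $f$ on $[0,1]$, with minimum $-1$, such that*

(1) *each version of DIRECT above evaluates $f$ at a global minimizer within $O(Sh^2)$ evaluations;*

(2) *with probability at least $4/5$, the first $2^M$ values obtained by the method are all positive.*

*Proof* Choose $x^*$ uniformly from $\{1,\ldots,W\}$, and let $F^*$ be $F$ with its value on $A_{M,x^*}$ changed to $-1$. Let $\varphi$ be a smooth function with values in $[0,1]$ which equals 1 at the centre of each tile of depth $h$ and vanishes near its ends. Put
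$$f=3-(3-F^*)\varphi.$$
Then $f$ is smooth, $f\ge F^*$, and $f=F^*$ at the centre of every tile of depth at most $h$.

DIRECT therefore behaves as it does on $F$ until it evaluates the centre of $A_{M,x^*}$, which is a global minimizer. This happens by iteration $I+j_M$. Each iteration makes at most $2h$ evaluations, which gives (1).

An evaluation of $f$ can be computed from one of $F^*$ at the same point, so we may give the method $F^*$. Until it opens $A_{M,x^*}$, it behaves as it does on $F$ and sees only positive values of $f$. Fix its seed, and an $H$ for which the conclusion of Proposition 4.5 holds.

We claim that an interval of the first $2^M$ steps on $F$ which opens $S$ distinct tiles $A_{k,x}$, for a given $k$, has length at least $2^kS$. This is clear for $k=0$, as each step opens at most one tile. Suppose an interval opens $S$ distinct tiles $A_{k+1,x}$. By (9), more than $3S$ tiles $A_{k,y}$ are opened or predicted in it. Fewer than $S$ are predicted, so at least $2S$ are opened. Split the interval just after $S$ distinct ones have been opened. Each part opens at least $S$ of them, and the claim follows by induction.

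Since $2^MS>2^M$, fewer than $S$ of the $6S$ tiles $A_{M,x}$ are opened in the first $2^M$ steps. The run on $F$ does not depend on $x^*$. So the method opens $A_{M,x^*}$ in this time with probability at most $1/6+2^{-MS}\le1/5$, taken over the seed, $H$ and $x^*$. Some fixed $H$ and $x^*$ then satisfy (2). ■

COROLLARY 4.7 *Let $S$ be large and $h=\lceil(\log_2S)^3\rceil$. For every method with storage $S$ there is a smooth function on which DIRECT finds the global minimum within $N=O(S\log^6S)$ evaluations, while with probability at least $4/5$ the method needs $2^{\Omega((\log N)^{3/2})}$ evaluations to come within 1 of it.*

*Proof* These values satisfy $S\le2^M$, so Theorem 4.6 applies. ■

### 4.3 *Discussion*

The contrast between Theorems 3.4 and 4.6 is due to the selection rule. If $K$ in (8) is fixed and only the best tile is cut, then the rule is best first, and Corollary 3.5 applies to every objective function. Nor is the contrast due to numerical precision, as the heights seen by DIRECT in Theorem 4.6 are rationals of $O(h)$ bits.

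The results have limits. The polynomial in Theorem 3.4 has a large degree, and no claim of practical efficiency is made. The scores in Theorem 4.2 need not increase from parent to child. Theorem 4.6 concerns matching DIRECT function by function, and needs a depth of order at least $(\log S)^2$. It does not say that the worst case rates of DIRECT on a smoothness class require large storage. Its proof uses centre points, and so it does not cover the random sample points of TILECUTTER.

## 5. Conclusion

Whether a cover partitioning method of bounded depth can be run in limited storage depends on how it selects tiles. Any best first rule with fixed scores can be followed by a stochastic method which stores polynomially many tiles in the depth. Its expected number of cuts is larger by a factor arbitrarily close to $e$, and this factor is optimal in the worst case over scores.

No comparable result holds for DIRECT, under either its original selection rule or the Pareto rule, with one tile of each size cut per iteration. At sufficient depth, any method with substantially less storage is superpolynomially slower on some smooth function of one variable, however it uses randomness.
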